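# Near-Linear Local Search for Steiner Trees with Any Fixed Number of New Key Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the best way to insert key vertices into a Steiner tree, with at most $k$ key paths incident to the new vertices, can be found exactly and deterministically in $2^{O(k^2)}m+2^{O(k)}n\log n$ time on a graph with $n$ vertices and $m$ edges. For every fixed $k$ this is $O(m+n\log n)$, whereas enumeration takes $n^{\Theta(k)}$ time. In particular, the Steiner problem is fixed-parameter tractable in the number of key paths incident to the key vertices of an optimal tree, however many terminals there are. If a move may also eliminate $e$ key vertices and insert $h$ vertices of unbounded degree, then $O(n^{e+h}(m+n\log n))$ time suffices for fixed $e$, $h$, and $k$. Under the Strong Exponential Time Hypothesis, no exponent below $e+h+1$ works for all $k$. Our main tool is a Voronoi diagram whose bases are partial trees, in which each vertex needs only $2^k$ labels.

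## 1 Introduction

An instance of the *Steiner problem in graphs* consists of a connected undirected graph $G=(V,E)$ with positive edge costs and a set $T\subseteq V$ of *terminals*. A *solution* is a subtree of $G$ containing $T$, and we want the cheapest one. We let $n=|V|$ and $m=|E|$. The problem is NP-hard. It can be approximated within $\ln 4+\varepsilon$ [6, 25], and a recent preprint lowers this ratio slightly [30].

Practical heuristics rely heavily on local search [9, 16, 23], which describes a solution $S$ by the places where it branches. Assume all leaves of $S$ are terminals. A *key vertex* is a nonterminal of degree at least three in $S$. Terminals and key vertices are *crucial*, and they cut $S$ into *key paths*. The *distance network* $D(G,C)$ of a set $C\subseteq V$ is the complete graph on $C$ whose costs are the distances $d$ in $G$. If $C$ is the set of crucial vertices, a minimum spanning tree (MST) of $D(G,C)$ is at least as cheap as $S$. Natural moves therefore add vertices to $C$ or remove key vertices from it. To *evaluate* a neighborhood is to find a cheaper solution, possibly outside the neighborhood, or to report correctly that the neighborhood contains none.

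Uchoa and Werneck [26] evaluated four neighborhoods in $O(m\log n)$ time, including the elimination of one key vertex and the exchange of one key path. They left the insertion of a key vertex open. Each of their moves is specified by a single vertex or path, which raises a broader question: how much can a move do before near-linear time becomes impossible? For the traveling salesman problem, searching among exchanges of $k$ edges is W[1]-hard [21].

This paper shows that insertions of any fixed size can be searched in near-linear time. Given a nonempty set $C\subseteq V$ and $k\ge1$, a *$k$-extension* of $C$ is a spanning tree of $D(G,C\cup X)$, for some $X\subseteq V\setminus C$, in which at most $k$ edges have an endpoint in $X$. The new vertices may lie anywhere in $G$ and may be adjacent to one another, and the edges within $C$ are unrestricted. The *$k$-insertion* neighborhood of $S$ consists of the $k$-extensions of its crucial vertices. It covers key-path exchange when $k=5$, and the simultaneous insertion of $p$ key vertices of degree at most $\Delta$ when $k=p\Delta$.

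Sections 2 and 3 show how to find a cheapest $k$-extension in $2^{O(k^2)}m+2^{O(k)}n\log n$ time. For fixed $k$, this matches the time Mehlhorn's algorithm [22] takes to compute the MST of $D(G,C)$ alone. Section 4 gives a second bound, $(k\log n)^{O(k)}m$, which is polynomial for $k=O(\log n/\log\log n)$. The earlier methods we know of for general graphs enumerate either $X$ or its neighbors in $C$, and take $n^{\Theta(k)}$ time in the worst case. Approximation algorithms based on components with $k$ terminals use a similar enumeration [2, 3, 25].

Taking $C=T$ gives an exact algorithm for instances in which some optimal tree has at most $k$ key paths incident to key vertices. This parameter is always below $2|T|$ and can be arbitrarily smaller than $|T|$, the parameter of Dreyfus and Wagner [8]. On weighted graphs of bounded degree, such as grids with holes, the problem is thus fixed-parameter tractable in the number of key vertices alone. On general graphs it is W[2]-hard even in the number of nonterminals used, although an approximation scheme is known for that parameter [10]. Geometric versions with few Steiner points are studied in [5, 31].

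Section 5 shows that the restrictions on our moves are necessary under standard hypotheses. Evaluating the insertion of one key vertex of unbounded degree requires $m^{3/2-o(1)}$ time, unless all-pairs shortest paths can be computed in truly subcubic time. Under the Strong Exponential Time Hypothesis, when $k$ may be an arbitrarily large constant, each eliminated key vertex and each inserted vertex of unbounded degree raises the exponent of the running time by exactly one.

All our algorithms are deterministic, and we assume arithmetic on costs takes constant time. The results are theoretical; we have not implemented the algorithms.

## 2 Patterns

Fix $C$ and $k$, and let $M$ be an MST of $D(G,C)$. Mehlhorn's algorithm finds $M$, together with the corresponding paths in $G$, in $O(m+n\log n)$ time. This section reduces the search for a $k$-extension to the placement of a tree with at most $2k$ nodes.

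**2.1 Bottleneck Distances.** Savings with respect to $M$ are traditionally measured by bottleneck edges [2, 29]. For $x,y\in C$, let $b(x,y)$ be the largest cost of an edge on the path between them in $M$, with $b(x,x)=0$. Since $M$ is an MST, $b(x,y)\le d(x,y)$. For each $t\ge0$, the relation $b(x,y)\le t$ is an equivalence relation, whose classes we call *$t$-clusters*.

We store these values in the *Kruskal tree* $K$. Its leaves are the vertices of $C$, at height zero. Scanning the edges of $M$ by nondecreasing cost, we create a node for each edge. Its height is the cost of the edge, and its children are the current roots of the two components being joined. Let $H$ be the height of the final root. The *length* of an edge of $K$ is the difference between the heights of its ends.

The value $b(x,y)$ is the height of the nearest common ancestor of $x$ and $y$, or half their distance in $K$. After $O(n\log n)$ preprocessing, it can be retrieved in constant time [17].

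Let $R(x)$ be the set of edges between leaf $x$ and the root of $K$. For $A\subseteq C$, let $R(A)=\bigcup_{x\in A}R(x)$, and let $f(A)$ be the total length of $R(A)$. Then $f(\emptyset)=0$, $f(\{x\})=H$, and, for nonempty $A$,

$$f(A\cup\{x\})-f(A)=\min_{y\in A}b(x,y). \tag{2.1}$$

Hence $f(A)$ can be computed in $O(|A|^2)$ time. For $t<H$, the edges of $K$ that cross height $t$ correspond to the $t$-clusters. If $N_t(A)$ is the number of $t$-clusters that meet $A$, we therefore have

$$f(A)=\int_0^H N_t(A)\,dt. \tag{2.2}$$

Since $N_t(C)-1$ edges of $M$ cost more than $t$, it follows that $f(C)=H+cost(M)$.

**2.2 Embeddings.** The edges incident to $X$ in an extension may form several components, whose savings depend on one another. We link these components into one tree and pay for the links explicitly. All remaining dependence is then captured by $f$.

A *pattern* is a tree whose nodes are either *anchors* or *free nodes*. It has between one and $k$ anchors, and at most $k$ of its edges have a free endpoint. It thus has at most $2k$ nodes, and all patterns can be listed in $2^{O(k)}$ time as ordered rooted trees with two node colors.

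An *embedding* $\varphi$ maps anchors to $C$ and free nodes to $V$, not necessarily injectively. An edge $xy$ has length $b(\varphi(x),\varphi(y))$ if both ends are anchors, and $d(\varphi(x),\varphi(y))$ otherwise. Let $len(\varphi)$ be the total length and $A_\varphi$ the set of images of the anchors. The *value* of $\varphi$ is $len(\varphi)-f(A_\varphi)$.

LEMMA 2.1. *A cheapest $k$-extension of $C$ costs $f(C)$ plus the minimum value of an embedding of a pattern. Given an embedding of minimum value, such an extension can be built in $O(k(m+n\log n))$ time.*

*Proof.* Given a nonempty $A\subseteq C$, order $C$ so that $A$ comes first. Join each vertex after the first to an earlier vertex that is closest under $b$, by an edge whose cost is given by $b$. Call the resulting tree $M_A$. By (2.1), the edges chosen by the vertices of $C\setminus A$ cost $f(C)-f(A)$ in total. We call them *outer* edges.

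Consider an embedding $\varphi$, and let $A=A_\varphi$. Let $F_0$ be the image of the edges with a free endpoint, and let $X$ be the set of images outside $C$. The image of the whole pattern and the outer edges together connect $C\cup X$, at cost $len(\varphi)+f(C)-f(A)$. Add $M$ to this multigraph. Each edge measured by $b$ is a heaviest edge on the cycle it forms with $M$, so it can be deleted without raising the cost of an MST. Therefore the MST of $M\cup F_0$ costs at most $len(\varphi)+f(C)-f(A)$. It is a $k$-extension, and we can build it with $k$ shortest-path computations and one MST computation.

Conversely, let $F$ be a $k$-extension on $C\cup X$, and let $F_0$ be its edges incident to $X$. Let $A$ be the set of their endpoints in $C$, or any single vertex of $C$ if $X$ is empty. Since $b\le d$, the forest $F_0$ can be completed to a spanning tree of cost at most $cost(F)$ using edges within $C$ measured by $b$.

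Every vertex of a $t$-cluster, except its first, is joined in $M_A$ to an earlier vertex of the same cluster. The path between $x$ and $y$ in $M_A$ therefore has no edge costlier than $b(x,y)$. By the same cycle argument, applied with $F_0$ contracted, some cheapest completion $F'$ uses only edges of $M_A$.

The outer edges form pendant trees in $F_0\cup M_A$, so $F'$ contains all of them. Deleting $C\setminus A$ from $F'$ leaves a tree on $A\cup X$. This is a pattern with anchor set $A$, and its identity embedding has value $cost(F')-f(C)\le cost(F)-f(C)$. □

## 3 Labels

If $f$ were additive, we could embed a pattern from the leaves up, with one run of Dijkstra's algorithm per edge [8, 11]. But the best placement of one subtree depends on where the other anchors go. Remembering the $k$ nearest vertices of $C$ is not enough either, since they may be close to one another and save very little.

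We instead keep a short list of placements that contains a best one for every position of the other anchors. This is the idea behind representative families (see [12]), which are normally used with additive weights and an independence constraint. In our setting the interaction is in the costs themselves.

**3.1 Contexts.** A *label of size $a$*, with $0\le a\le k$, is a pair $\lambda=(A,c)$. Here $A$ is a sequence of $a$ vertices of $C$, possibly with repetitions, and $c$ is a number. The label of a partial embedding records the images of its anchors and its length. A *context* for size $a$ is a set $Y\subseteq C$ with $|Y|\le k-a$. The *$Y$-value* of $\lambda$ is

$$val_Y(\lambda)=c-\bigl(f(A\cup Y)-f(Y)\bigr),$$

that is, $c$ minus the length of $R(A)\setminus R(Y)$. A list of labels of the same size is *represented* by a sublist if the two have the same minimum $Y$-value for every context $Y$.

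We first bound how many labels can be needed. The proof adapts the algebraic proof of the skew two-families theorem [13, 20], with degrees of determinants in place of their vanishing. It uses the fact that subtree lengths can be written as such degrees, which is known from valuated matroids and tropical geometry [7, 19]. We prove the version we need.

LEMMA 3.1. *Let $\lambda_1,\dots,\lambda_N$ be labels of size $a$, and let $Y_1,\dots,Y_N$ be contexts. Suppose that $val_{Y_j}(\lambda_i)\ge val_{Y_j}(\lambda_j)$ for all $i,j$, with strict inequality when $i<j$. Then $N\le2^k$.*

*Proof.* If $a=0$, values do not depend on the context, and $N\le1$. Let $a\ge1$. It suffices to prove $N\le\binom{a+s}{a}$ when all contexts have the same size $s$, because

$$\sum_{s=0}^{k-a}\binom{a+s}{a}=\binom{k+1}{a+1}\le2^k.$$

Let $r=a+s$ and $\lambda_i=(A_i,c_i)$. Replace each occurrence of a vertex $x$ in a label or context by its own new leaf, attached below $x$ in $K$ by an edge of length zero. This changes no value, and each $A_i\cup Y_j$ now consists of $r$ distinct leaves. For a node $u$ of the enlarged tree, let $top(u)$ be the height of its parent, or $H$ if $u$ is the root.

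Give each node $u$ a row vector $g_u$ of $r$ new indeterminates. We work with finite sums of real powers of a symbol $\tau$, whose coefficients are integer polynomials in these indeterminates. The *degree* of such a sum is its largest exponent of $\tau$. Leading terms multiply, so the sums form an integral domain in which degrees add under multiplication. To each leaf $z$ assign the vector

$$\Phi(z)=\sum_{u}\tau^{top(u)}g_u,$$

where $u$ ranges over the ancestors of $z$, including $z$ itself.

We claim that, for any set $Z$ of $r$ leaves, the matrix $\Phi(Z)$ with these rows has a nonzero determinant of degree $f(Z)$. Let $I$ be the 0/1 matrix with a row for each $z\in Z$ and a column for each node, indicating the ancestors of $z$. By the Cauchy–Binet formula,

$$\det\Phi(Z)=\sum_{|U|=r}\det(I_U)\;\tau^{\sum_{u\in U}top(u)}\,\det(g_u)_{u\in U},$$

where $I_U$ consists of the columns in $U$. The polynomials $\det(g_u)_{u\in U}$ have no monomials in common, so no terms cancel. The matrix $I$ has rank $r$, as the columns of the leaves show. The degree is thus the maximum weight of a basis of columns of $I$, under the weights $top$. By the greedy algorithm, this weight is $\int_0^H\rho(t)\,dt$, where $\rho(t)$ is the rank of the columns with $top(u)>t$.

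For $0\le t<H$, each leaf has exactly one ancestor $u$ with $height(u)\le t<top(u)$. The columns of these nodes have disjoint supports, and $N_t(Z)$ of them are nonzero. The column of any node of height greater than $t$ is a sum of some of them. Hence $\rho(t)=N_t(Z)$, and the claim follows from (2.2).

Now consider the $N\times N$ matrix $Q$ with entries

$$Q_{ij}=\tau^{-c_i}\det\Phi(A_i\cup Y_j),$$

where the rows of $A_i$ come first. Laplace expansion along these $a$ rows writes $Q$ as a product of two matrices with inner dimension $\binom ra$. Its rank over the field of fractions is therefore at most $\binom ra$.

On the other hand, $Q_{ij}$ has degree $f(Y_j)-val_{Y_j}(\lambda_i)$. In each column the diagonal entry has maximum degree, and the entries above it have strictly smaller degree. Every permutation other than the identity uses an entry above the diagonal. The diagonal is thus the only term of largest degree in $\det Q$, so $Q$ is nonsingular and $N\le\binom ra$. □

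**3.2 Witnesses.** The determinants appear only in the analysis. The algorithm uses a direct test to decide whether a label $\lambda$ improves on a list $L$ of labels of the same size.

A context $Y$ is a *witness* for $\lambda$ against $L$ if $val_Y(\lambda)<val_Y(\lambda')$ for all $\lambda'\in L$. The *priority* of $\lambda$ against $L$ is the minimum of $val_Y(\lambda)$ over all witnesses, or $\infty$ if there are none. We cannot afford to try all contexts, but it is enough to try those made of vertices that already appear in $L$.

LEMMA 3.2. *If $|L|\le2^k$, the priority of a label against $L$ can be computed in $2^{O(k^2)}$ time.*

*Proof.* Let $\lambda=(A,c)$, and let $W$ be the set of vertices appearing in $L$. Suppose a witness $Y$ contains a vertex $y\notin W$, and let $Y'=Y\setminus\{y\}$. Adding a vertex $z$ to $Y'$ raises the value of any label $(A',c')$ by the length of

$$\bigl(R(z)\cap R(A')\bigr)\setminus R(Y').$$

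If $R(y)\cap R(W)\subseteq R(A)$, then $y$ raises the value of $\lambda$ at least as much as that of any label in $L$. So $Y'$ is a witness, and $val_{Y'}(\lambda)\le val_Y(\lambda)$.

Otherwise, let $\eta$ be the lowest edge of $R(y)\cap R(W)$. Since $R(A)$ is closed under moving toward the root, it contains neither $\eta$ nor any edge below $\eta$. Pick $w\in W$ below $\eta$. Then $R(w)\cap R(A)=R(y)\cap R(A)$, while $R(w)\cap R(A')\supseteq R(y)\cap R(A')$ for every $(A',c')\in L$. Replacing $y$ by $w$ preserves the value of $\lambda$ and lowers no value in $L$, so the result is a witness.

Repeating these steps shows that a finite priority is attained by a subset of $W$. Since $|W|\le k2^k$, there are $2^{O(k^2)}$ such contexts, and each can be tested in $O(k^22^k)$ time. □

**3.3 Voronoi Diagrams of Labels.** An ordinary Voronoi diagram tells each vertex which base is closest [22, 26]. We need the analogous information for all contexts at once.

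Let $G'$ be a graph with $n'$ vertices, $m'$ edges, and nonnegative lengths. Each vertex $u$ has an initial list $I(u)$ of at most $4^k$ labels, and all labels have the same size. Let $\mathcal L(v)$ consist of the labels $(A,c+dist(u,v))$, over all $u$ connected to $v$ and all $(A,c)\in I(u)$. We want a short list representing each $\mathcal L(v)$.

Pruning a list whenever it grows too long would not bound the number of times a vertex is scanned. We avoid this problem by processing labels in an order that makes every decision final.

Each vertex $v$ keeps a list $L(v)$ of *accepted* labels, initially empty, and a list of *pending* labels, initially $I(v)$. The priority of a label pending at $v$ is always taken against the current $L(v)$. While some priority is finite, we do the following:

1. Pick a pending label $(A,c)$ of minimum priority in the whole graph. Let $v$ be its vertex.
2. Move this label to $L(v)$, and recompute the priorities of the labels still pending at $v$.
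3. For each edge $(v,w)$, of length $\ell$, add $(A,c+\ell)$ to the pending list of $w$.

LEMMA 3.3. *This procedure runs in $2^{O(k^2)}(m'+n')+O(2^kn'\log n')$ time. When it ends, each $L(v)$ has at most $2^k$ labels and represents $\mathcal L(v)$.*

*Proof.* Let $\delta_Y(v)$ be the minimum $Y$-value in $\mathcal L(v)$. A label reaches $v$ along a walk from its origin, so its $Y$-value is at least $\delta_Y(v)$. Say that $v$ is *settled for $Y$* if some label in $L(v)$ has $Y$-value $\delta_Y(v)$. We claim that the following holds between iterations:

(∗) If $\delta_Y(v)$ is finite and $v$ is not settled for $Y$, then some pending label has priority at most $\delta_Y(v)$.

Take a label $\lambda\in I(u_0)$ and a shortest path $u_0,\dots,u_p=v$ that together attain $\delta_Y(v)$. Each prefix of this path attains $\delta_Y$ at its last vertex, so $\delta_Y(u_i)\le\delta_Y(v)$ for all $i$. Let $u_i$ be the first vertex not settled for $Y$. It has received a label of $Y$-value $\delta_Y(u_i)$: this is $\lambda$ if $i=0$, and otherwise the label sent when $u_{i-1}$ became settled. That label is still pending, and $Y$ is a witness for it. This proves (∗).

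Suppose a label is accepted at $v$ with priority $\pi$, attained by the witness $Y$. Then $\pi\ge\delta_Y(v)$, and all labels previously accepted at $v$ have $Y$-value greater than $\pi$. Thus $v$ was not settled for $Y$. Since $\pi$ was the minimum priority, (∗) gives $\pi=\delta_Y(v)$. In particular, the label arrived along a shortest path and belongs to $\mathcal L(v)$.

Each label accepted at $v$ therefore has a context in which it is strictly better than all labels accepted there earlier, and no worse than any accepted there later. By Lemma 3.1, $v$ accepts at most $2^k$ labels. The procedure thus terminates, and (∗) then shows that $L(v)$ represents $\mathcal L(v)$.

At most $4^kn'+2^{k+1}m'$ labels are ever pending. The priority of each is computed at most $2^k+1$ times, using Lemma 3.2. We keep the vertices in a Fibonacci heap [15], ordered by their best pending priority. There are $O(2^kn')$ extractions, and every other heap operation takes constant amortized time. □

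**3.4 Key-Vertex Insertion.** We can now find the best embedding of a pattern. We root the pattern arbitrarily and process its nodes in post-order. For each node $x$ and vertex $v$, we compute a list $L_x(v)$ of at most $2^k$ labels. It represents the labels of all embeddings of the subtree of $x$ that map $x$ to $v$. Each label carries the partial embedding it comes from.

We start with $x$ alone. If $x$ is free, each $L_x(v)$ holds the label $(\emptyset,0)$. If $x$ is an anchor, $L_x(v)$ holds $((v),0)$ when $v\in C$, and is empty otherwise. We then absorb each child $y$ of $x$ in three steps:

1. Apply Lemma 3.3 with the lists $L_y$ as initial lists. If $x$ or $y$ is free, use the graph $G$. If both are anchors, use $K$ with its lengths halved, so that distances between leaves are given by $b$.
2. At each possible image $v$ of $x$, combine every $(A_1,c_1)\in L_x(v)$ with every label $(A_2,c_2)$ that step 1 computed for $v$. The combined label is $(A_1A_2,c_1+c_2)$, where the sequences are concatenated. This gives at most $4^k$ labels per vertex.
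3. Apply Lemma 3.3 to these lists in a graph with no edges. The results are the new lists $L_x(v)$.

At the root, we select a label of minimum $\emptyset$-value over all vertices. We do this for every pattern and convert the best embedding into an extension.

THEOREM 3.1. *A cheapest $k$-extension of any nonempty set $C\subseteq V$ can be found in $2^{O(k^2)}m+2^{O(k)}n\log n$ time. In particular, for every fixed $k$, the $k$-insertion neighborhood can be evaluated in $O(m+n\log n)$ time.*

*Proof.* Representation is transitive, and it is preserved by taking unions and by adding a constant to all labels of a list. Steps 1 and 3 are therefore correct by Lemma 3.3.

For step 2, let $\lambda$ be the combination of $\lambda_1=(A_1,c_1)$ and $\lambda_2=(A_2,c_2)$, of sizes $a_1$ and $a_2$, and let $Y$ be a context for $\lambda$. Then

$$val_Y(\lambda)=val_{Y\cup A_2}(\lambda_1)+val_Y(\lambda_2).$$

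The set $Y\cup A_2$ has at most $k-a_1$ elements, so it is a context for $\lambda_1$. We can thus replace $\lambda_1$ by a stored label without increasing $val_Y(\lambda)$. By symmetry, we can then do the same for $\lambda_2$.

The $\emptyset$-value of the label of a complete embedding is the value of that embedding, so the output is optimal by Lemma 2.1. There are $2^{O(k)}$ patterns, and each requires $O(k)$ applications of Lemma 3.3 to graphs with $O(n)$ vertices and $O(m)$ edges. When $T\subseteq C$, we obtain a solution of no greater cost by expanding the edges of the extension into paths and taking a spanning tree. □

An unsuccessful search also says something about insertions of unlimited size. We use the theorem of Borchers and Du [4]. It states that, for $j=2^i$, there are trees $F_1,F_2,\dots$ in $D(G,V)$ with three properties. Each $F_l$ meets $C$ exactly in its set $A_l$ of leaves, and $|A_l|\le j$. The sets $A_l$ form a connected hypergraph on $C$. Finally, the total cost of the trees is at most $1+1/i$ times that of a cheapest tree containing $C$.

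THEOREM 3.2. *Fix $\varepsilon>0$. Given a solution $S$, in $O(m+n\log n)$ time we can either find a cheaper solution or certify that $S$ costs at most $1+\varepsilon$ times as much as any tree containing its crucial vertices.*

*Proof.* Let $C$ be the set of crucial vertices, $i=\lceil1/\varepsilon\rceil$, and $k=2^{i+1}$. Apply Theorem 3.1, and suppose no $k$-extension is cheaper than $S$. Since $M$ is a $k$-extension, $cost(S)=cost(M)=f(C)-H$.

After bypassing vertices of degree two, each $F_l$ has fewer than $k$ edges. It is then a pattern, embedded with length at most $cost(F_l)$. Lemma 2.1 gives $f(C)+cost(F_l)-f(A_l)\ge cost(S)$, so $cost(F_l)\ge f(A_l)-H$.

Because the hypergraph is connected, $N_t(C)-1\le\sum_l(N_t(A_l)-1)$ for every $t$. Integrating over $[0,H]$ and using (2.2), we get

$$cost(S)=f(C)-H\le\sum_l\bigl(f(A_l)-H\bigr)\le\sum_l cost(F_l).\qquad\square$$

## 4 Prices

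When $k$ grows with $n$, it is better to replace $f$ by a family of additive lower bounds, one of which is tight at the optimum. We build this family by combining heavy paths [24] with hashing [14], in the spirit of color-coding [1].

At each internal node of $K$, call the edge to a child with the fewest leaves *light*, breaking ties arbitrarily. Each set $R(x)$ has at most $\log_2n$ light edges. Number the light edges from $1$ to $|C|-1$. Add a *top* edge of length zero above the root, with number $0$.

Fix a pattern. A *guess* consists of a prime $q$ and an assignment of distinct residues modulo $q$ to some of the anchors. We *mark* the top edge and every light edge whose number has an assigned residue. The *head* of a leaf $x$ is the lowest marked edge above it, and its *segment* is the path from $x$ up to and including its head. The *price* of $x$ for an anchor is the length of this segment if the head has that anchor's residue, and zero otherwise.

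For each guess, we find an embedding that minimizes its length minus the sum of its anchors' prices. This objective is additive, so the dynamic program of Section 3.4 needs only one number per pattern node and vertex, and one run of Dijkstra's algorithm per pattern edge. Let $s=1+k\lceil\log_2n\rceil$. We try all patterns, and all guesses that use one of the first $s^2\lceil\log_2n\rceil+1$ primes. We return the embedding with the smallest objective.

THEOREM 4.1. *A cheapest $k$-extension can be found in $(k\log n)^{O(k)}m$ time.*

*Proof.* There are $(k\log n)^{O(k)}$ patterns and guesses, and each takes $O(k(m+n\log n))$ time.

Two segments that share an edge have the same head. Anchors with positive prices have different heads, so their segments are disjoint. The prices of any embedding $\varphi$ therefore add up to at most $f(A_\varphi)$. By Lemma 2.1, it remains to show that each $\varphi$ has a guess for which equality holds.

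Let $A=A_\varphi$. The tree $R(A)$ branches at $|A|-1$ nodes. Let $B$ consist of the light edges immediately below these nodes, together with the top edge. Suppose $R(A)$ has no marked edges outside $B$, and all edges of $B$ are marked. Two leaves of $A$ then have different heads, because one of them meets a marked edge below their nearest common ancestor. The heads are therefore exactly the $|A|$ edges of $B$. The segments also cover $R(A)$: from any edge we can descend to a leaf of $A$, avoiding the light edge at each branching node.

The top edge and the light edges of $R(A)$ have at most $s$ numbers, all below $n$. The product of their pairwise differences has at most $s^2\log_2n$ prime factors, so one of our primes gives them distinct residues. For each $x\in A$, choose one anchor mapped to $x$ and assign it the residue of the edge of $B$ that should be the head of $x$. This guess produces the marking assumed above, and the prices add up to $f(A)$. □

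## 5 Larger Moves

The $k$-insertion neighborhood bounds the degrees of the new vertices and keeps all the old ones. We now examine what happens without these restrictions. In both reductions below, either the neighborhood contains an improvement or the given solution is optimal. The lower bounds therefore hold even for algorithms that may return any cheaper solution.

**5.1 Unbounded Degree.** Key-vertex insertion with no degree bound asks for a vertex $v$ such that the MST of $D(G,C\cup\{v\})$ is cheaper than $S$. We reduce from the negative triangle problem, in the following form. Given three $N\times N$ matrices $\alpha,\beta,\gamma$ of nonnegative integers and an integer $\theta\ge1$, decide whether $\alpha_{ij}+\beta_{jl}+\gamma_{li}<\theta$ for some $i,j,l$. The *APSP hypothesis* says that there is no $\varepsilon>0$ for which all-pairs shortest paths on $N$ vertices, with polynomially bounded integer weights, can be computed in $O(N^{3-\varepsilon})$ time. It implies the same for negative triangles [27].

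Assume $N\ge2$ and let $\Lambda=6\theta N$. Create terminals $\rho,z_1,\dots,z_N$ and nonterminals $v_i,x_i,y_i$ for $1\le i\le N$, with these edges:

| Edge | Cost |
|---|---|
| $\rho z_i$ | $\Lambda+6\theta$ |
| $\rho v_i$ | $\Lambda-5\theta$ |
| $v_iz_j$, for $j\ne i$ | $\Lambda$ |
| $v_ix_j$ | $3\theta+\alpha_{ij}$ |
| $x_jy_l$ | $\theta+\beta_{jl}$ |
| $y_lz_i$ | $\Lambda+\gamma_{li}$ |

Let $S$ be the star formed by the edges $\rho z_i$. It costs $(N+1)\Lambda$.

THEOREM 5.1. *Under the APSP hypothesis, the insertion of one key vertex of unbounded degree cannot be evaluated in $O(m^{3/2-\delta})$ time for any $\delta>0$.*

*Proof.* If $i,j,l$ is a triangle of weight below $\theta$, join $v_i$ directly to all terminals except $z_i$, and to $z_i$ through $x_j$ and $y_l$. This tree is cheaper than $S$, and $v_i$ is its only key vertex.

Conversely, in a solution cheaper than $S$ every $z_j$ is a leaf, since each of its edges costs at least $\Lambda$. Some edge $\rho v_i$ is used, or the solution would be $S$. After subtracting the cost of this edge and $\Lambda$ for each $z_j$, less than $5\theta$ remains. This excludes the edges $\rho z_j$. It also excludes a second vertex $v_{i'}$, which would need either another edge from $\rho$, of cost at least $7\theta$, or two edges of cost at least $3\theta$ each. The path from $v_i$ to $z_i$ thus alternates between $x$ and $y$ vertices, and it cannot afford three edges between them. It has the form $v_ix_jy_lz_i$ and gives a triangle of weight below $\theta$.

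Since $m=O(N^2)$, the theorem follows. □

**5.2 Eliminations.** Moves that insert some vertices and remove others are used in practice [9, 16]. We define a general neighborhood $\mathcal N_{e,h,k}$ of this kind. A move removes at most $e$ key vertices from the set of crucial vertices, adds at most $h$ arbitrary vertices to it, and takes a $k$-extension of the result. Enumerating the first two choices and applying Theorem 3.1, we obtain:

THEOREM 5.2. *For fixed $e$, $h$, and $k$, a best move in $\mathcal N_{e,h,k}$ can be found in $O(n^{e+h}(m+n\log n))$ time.*

All single eliminations can be evaluated together in $O(m\log n)$ time [26], so one might hope to save a factor close to $n$ here. We show that no fixed polynomial factor can be saved for all $k$.

By the sparsification lemma [18], the Strong Exponential Time Hypothesis (SETH) implies the following. For every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of CNF formulas with $\nu$ variables and at most $\kappa\nu$ clauses cannot be decided in $O(2^{(1-\varepsilon)\nu})$ time.

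Let $g=e+h\ge1$. Following Williams [28], we split the variables and list partial assignments. We use parts $0,\dots,g$, each with at most $\lceil\nu/(g+1)\rceil$ variables. For a constant $r\ge2$ to be chosen later, we also split the clauses into $r$ blocks of $\ell=\lceil\kappa\nu/r\rceil$ clauses each, repeating clauses if necessary. Let $\Sigma=\{0,1\}^\ell$.

An assignment to part $i$ defines a vector $u=(u[1],\dots,u[r])\in\Sigma^r$ indicating the clauses it satisfies. Let $U_i$ be the set of these vectors. Call a tuple $\sigma=(\sigma_0,\dots,\sigma_g)\in\Sigma^{g+1}$ *covering* if its bitwise OR is all ones. The formula is satisfiable exactly when there are vectors $u_i\in U_i$ such that $(u_0[j],\dots,u_g[j])$ is covering for every block $j$.

The costs in our graph are defined by $q=r+h$ and

$$Q=\sum_{i=1}^e|U_i|+hr|\Sigma|,\qquad Q'=\sum_{i=1}^e(|U_i|-1),$$

$$B=Q+1,\qquad B_0=qB+Q-Q'-1,\qquad\Lambda=2qB+Q+1.$$

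Note that $B_0\ge qB$. The graph has a root terminal $\rho$ and the following elements:

1. For each $u\in U_0$, a *selector* $s_{0,u}$, joined to $\rho$ at cost $B_0$.
2. For each block $j$ and covering tuple $\sigma$, a *checker* $x_{j,\sigma}$, joined at cost $B$ to every selector $s_{0,u}$ with $u[j]=\sigma_0$.
3. For $1\le i\le e$ and $u\in U_i$, a vertex $s_{i,u}$ joined to $\rho$ at cost $1$, and terminals $z_{i,u,1},\dots,z_{i,u,r}$. Terminal $z_{i,u,j}$ is joined at cost $\Lambda$ to $s_{i,u}$ and to every $x_{j,\sigma}$ with $\sigma_i=u[j]$.
4. For $e<i\le g$ and $u\in U_i$, a *hub* $s_{i,u}$, joined at cost $B$ to every checker of block 1.
5. For $e<i\le g$, each block $j$, and each $\alpha\in\Sigma$, a terminal $w_{i,j,\alpha}$. It is joined to $\rho$ at cost $\Lambda+1$. It is joined at cost $\Lambda$ to every hub $s_{i,u}$ with $u[j]\ne\alpha$ and to every $x_{j,\sigma}$ with $\sigma_i=\alpha$.
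6. A terminal for each of $q$ *groups*, where a group consists of the checkers of one block or the hubs of one part. This terminal is joined to $\rho$ at cost $\Lambda+2B$ and to each member of its group at cost $\Lambda$.

The solution $S$ joins each terminal $z_{i,u,j}$ to $\rho$ through $s_{i,u}$, and all other terminals to $\rho$ directly. Its key vertices are the $s_{i,u}$ with $1\le i\le e$. If $t$ is the number of terminals other than $\rho$, then

$$cost(S)=t\Lambda+2qB+Q<(t+1)\Lambda.$$

LEMMA 5.1. *Let $k=1+h+r(g+2)$. If the formula is satisfiable, $\mathcal N_{e,h,k}$ contains a solution cheaper than $S$. Otherwise $S$ is optimal.*

*Proof.* Let $u_0,\dots,u_g$ come from a satisfying assignment, and let $\sigma^j=(u_0[j],\dots,u_g[j])$. Join the selector $s_{0,u_0}$ to $\rho$ and to the checkers $x_{j,\sigma^j}$. Join the hubs $s_{i,u_i}$, for $i>e$, to the first of these checkers. Eliminate the key vertices $s_{i,u_i}$, for $1\le i\le e$, and attach their terminals to the checkers. Attach each group terminal to the chosen member of its group. Attach $w_{i,j,\alpha}$ to the checker of block $j$ if $\alpha=u_i[j]$, and to the hub of part $i$ otherwise.

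The new tree costs $t\Lambda+B_0+qB+Q'=cost(S)-1$. Exactly $k$ of its edges are incident to the selector or the checkers, so it gives a move in $\mathcal N_{e,h,k}$.

Conversely, let $S'$ be any solution cheaper than $S$. No two terminals other than $\rho$ are adjacent, and each of their edges costs at least $\Lambda$. They are therefore all leaves of $S'$. Root $S'$ at $\rho$, and *charge* every other vertex the cost of its parent edge, less $\Lambda$ if it is a terminal. The charges are nonnegative integers whose total is below $2qB+Q$.

If no selector were a child of $\rho$, then $S'$ would have no checkers or hubs, and it would contain $S$. So some selector $s_{0,u_0}$ is charged $B_0$. Each checker or hub in $S'$ is charged $B$, and the terminal of a group with no member in $S'$ is charged $2B$. Each group, with its terminal, is thus charged at least $B$. A second selector, an unused group, or a group with two members in $S'$ would raise the total to at least

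$$B_0+(q+1)B>2qB+Q.$$

Hence $S'$ has exactly one selector, one checker $x_{j,\sigma^j}$ for each block, and one hub $s_{i,u_i}$ for each $i>e$.

Every hub must be a child of the checker of block 1. The parent of every checker is then the selector, which gives $\sigma^j_0=u_0[j]$ for all $j$.

The selector, checkers, and hubs are charged $B_0+qB$ in total. The remaining charges add up to less than $Q'+1$, and so to at most $Q'$. For $1\le i\le e$, a vertex $s_{i,u}$ can be absent from $S'$ only if $u[j]=\sigma^j_i$ for all $j$, which holds for at most one $u$. The vertices of this kind that are present therefore account for at least $Q'$. It follows that one vertex $s_{i,u_i}$ is absent for each $1\le i\le e$, and that no terminal $w_{i,j,\alpha}$ is attached to $\rho$.

For $i>e$, the terminal $w_{i,j,u_i[j]}$ is not adjacent to the hub $s_{i,u_i}$. It must be attached to the checker of block $j$, so $\sigma^j_i=u_i[j]$. We conclude that $(u_0[j],\dots,u_g[j])$ is the covering tuple $\sigma^j$ for every $j$, and the formula is satisfiable. □

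THEOREM 5.3. *Assume SETH. For all $e,h\ge0$ with $e+h\ge1$ and every $\delta>0$, there is a constant $k$ such that $\mathcal N_{e,h,k}$ cannot be evaluated in $O(m^{e+h+1-\delta})$ time. This holds even with polynomially bounded integer costs.*

*Proof.* We may assume $\delta<1$. Let $\varepsilon=\delta/(2(g+1))$, take the corresponding $\kappa$ from SETH, and choose an integer $r\ge\max\{2,\kappa(g+1)^2/\varepsilon\}$. Let $k$ be as in Lemma 5.1. All costs are $O(n)$, and the number of edges is

$$m=O\Bigl(|\Sigma|^{g+1}\max_i|U_i|\Bigr)=O\Bigl(2^{\nu/(g+1)+\kappa\nu(g+1)/r}\Bigr).$$

The graph can be built within this bound times a polynomial in $\nu$. Since $g+1-\delta>1$, an evaluation in $O(m^{g+1-\delta})$ time would decide satisfiability in total time

$$O\Bigl(2^{\nu\,(1-\delta/(g+1)+\kappa(g+1)^2/r)}\Bigr)=O\bigl(2^{(1-\varepsilon)\nu}\bigr),$$

contradicting SETH. □
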